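\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Minimax estimation for finite populations\\ with few possible samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many distinct samples a design needs in order to estimate a finite-population total well when each of the $N$ outcomes lies in a known interval. \citet{AL} found the minimax risk $V_n$ among unbiased strategies with expected sample size at most $n$, and attained it by independent sampling. For designs with at most $M$ possible samples, we prove a lower bound for all unbiased estimators that is strictly stronger than theirs whenever $M$ is at most the number of units not sampled with certainty. When the interval lengths are comparable, $n/N$ is bounded away from one, and $N/n\ll M\ll N$, we determine the minimax risk up to a factor $1+o(1)$, in terms of a weighted Khintchine-type constant. The midpoint-differenced Horvitz--Thompson estimator attains this value, and nonlinear or biased estimators cannot improve it. If also $n/N\to0$, inclusion probabilities proportional to the two-thirds power of the lengths are asymptotically within a factor $1.58$ of optimal. For comparable lengths and optimal inclusion probabilities at most $1/2$, an unbiased strategy with risk $(1+o(1))V_n$ needs at least $(1-o(1))N$ possible samples, whereas $M/N\to\infty$ always suffices. For equal lengths and $n=N/2$, the unbiased minimax risk is asymptotic to $V_n\max(1,N/M)$ as $M,N\to\infty$.
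\end{abstract}

\section{Introduction}

We consider estimation of the total $T(y)=\sum_{i=1}^Ny_i$ from a random sample of units, when each $y_i$ belongs to a known interval. Extending a result of \citet{Gabler} for linear estimators, \citet{AL} identified the minimax risk $V_n$ among all design-unbiased strategies with expected sample size at most $n$. Their design includes the units independently, so it can produce as many as $2^N$ samples. They also showed that pairwise independence is enough, which suggests that most of this randomization can be removed. We study how much. The question arises whenever the sample is drawn from a prepared list, generated from a short seed, or selected systematically with a few random starts.

Earlier work on the number of possible samples largely concerns exact moment conditions. Carath\'eodory's theorem preserves all first- and second-order inclusion probabilities with $O(N^2)$ samples \citep{Wynn}, and this order is sometimes necessary for pairwise independence \citep{KM}. Any $N$ nonconstant pairwise independent indicators need at least $N+1$ sample points \citep{Lancaster}, a number attained by Hadamard designs \citep{PB}. Entropy bounds are given by \citet{GP}. These results do not say how much risk is incurred when pairwise independence fails. For a fixed design, \citet{CVV} approximate the best worst-case risk among weighted estimators.

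The closest quantitative results concern the randomness used by sampling algorithms. For a common outcome range, a small sampling fraction, and a seed uniform on $M$ values, the lower bound of \citet{CEG} implies a worst-case squared error of order at least $N^3/(nM)$. Samplers based on expander graphs reach order $N^2/n$ with $M=N$ \citep{GW}. These bounds lose constant factors and do not address unequal ranges. To our knowledge, the minimax risk with a limited number of possible samples has not been determined even to first order.

We give four main results. Theorem~\ref{thm:lower} is a finite-sample lower bound for every unbiased estimator under every design with at most $M$ possible samples. Theorem~\ref{thm:upper} matches it within a universal factor when the inclusion probabilities are multiples of $1/M$. Theorem~\ref{thm:design} identifies the asymptotic minimax risk for $N/n\ll M\ll N$, among all estimators, assuming comparable interval lengths and a sampling fraction bounded away from one. Theorem~\ref{thm:threshold} shows that, for comparable lengths and moderate sampling fractions, an unbiased strategy cannot approach $V_n$ with appreciably fewer than $N$ samples. A supplementary proposition gives the entire asymptotic trade-off for equal lengths and $n=N/2$.

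Our lower bound builds on the projection argument of \citet{AL}. We replace their uniform prior by one constructed from independent draws of the design itself, and we add test functions that record whether the actual sample coincides with one of those draws. Altering a population on a few possible samples is also the idea behind the bound of \citet{CEG}. The truncation used for \eqref{e:lower2} below comes from rounding methods for quadratic programs \citep{CW,FL}.

\section{Setup and notation}

Let $\Theta=\prod_{i=1}^N[a_i,b_i]$, with midpoints $m_i=(a_i+b_i)/2$ and radii $r_i=(b_i-a_i)/2>0$. A design $p$ is the law of a random subset $S$ of $\{1,\dots,N\}$, and a set $s$ is a \emph{possible sample} if $p(s)>0$. Write $I_i=\one(i\in S)$ and $\pi_i=\E_p[I_i]$. Unless stated otherwise, all $\pi_i$ are positive. An estimator $\delta$ assigns a number $\delta_s(y_s)$ to a sample and its observed values. It is unbiased if $\E_p[\delta_S(y_S)]=T(y)$ throughout $\Theta$. Its worst-case risk is
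\[
R^*(\delta,p)=\sup_{y\in\Theta}\E_p\big[(\delta_S(y_S)-T(y))^2\big].
\]
The midpoint-differenced Horvitz--Thompson estimator is
\[
\widehat T=\sum_{i=1}^Nm_i+\sum_{i\in S}\frac{y_i-m_i}{\pi_i}.
\]

Set
\[
\sigma_i=r_i\sqrt{\frac{1-\pi_i}{\pi_i}},\qquad
D_\pi=\sum_{i=1}^N\sigma_i^2,\qquad
A_\pi=\sum_{i=1}^N\sigma_i.
\]
For $0<n<N$, call $\pi\in(0,1]^N$ \emph{feasible} if $\sum_i\pi_i\le n$. \citet{AL} proved that $R^*(\delta,p)\ge D_\pi$ for unbiased $\delta$. They also proved that $V_n$ is the minimum of $D_\pi$ over feasible $\pi$, attained at $\pi_i^*=\min(1,cr_i)$, where $c$ makes $\sum_i\pi_i^*=n$. For an integer $M\ge2$, let $V_{n,M}$ be the infimum of $R^*(\delta,p)$ over unbiased $\delta$ and designs with feasible inclusion probabilities and at most $M$ possible samples. Thus $V_{n,M}\ge V_n$.

For $q\in(0,1]$ and $u\in\R^k$, define
\[
X_q(u)=\sum_{j=1}^ku_j\left(\frac{\xi_j}{q}-1\right),
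\]
where the $\xi_j$ are independent Bernoulli variables with mean $q$. The quantity that governs designs with few samples is
\[
\Gamma_\pi=\sup_{k\ge1}\ \sup_{u\in\R^k,\ \|u\|_2=1}\ \sum_{i=1}^Nr_i\,\E|X_{\pi_i}(u)|.
\]
It is the best constant in a weighted Khintchine-type inequality for centered Bernoulli variables. Let $G$ be standard normal and put $\gamma=\E|G|=0.7978\ldots$. Proposition~\ref{p:gamma} shows that
\[
\gamma A_\pi\le\Gamma_\pi\le A_\pi.
\]

\section{Main results}

We state the results here and prove them in Section~\ref{s:proofs}. The first places no restriction on the radii or on the probabilities of the possible samples.

\begin{theorem}\label{thm:lower}
Let $p$ have at most $M\ge2$ possible samples, and let $\delta$ be unbiased. Then
\begin{equation}\label{e:lower1}
R^*(\delta,p)\ge\frac{\Gamma_\pi^2}{M-1}
\end{equation}
and
\begin{equation}\label{e:lower2}
R^*(\delta,p)\ge D_\pi+\sup_{\lambda\ge0}\left\{(N-M+1)\lambda^2-\sum_{i=1}^N\E\big[(\lambda|G|-\sigma_i)_+^2\big]\right\}.
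\end{equation}
The supremum is positive whenever at least $M$ units have $\pi_i<1$.
\end{theorem}

Taking $\lambda=0$ recovers the bound of \citet{AL}. The next theorem shows that the two quantities $D_\pi$ and $\Gamma_\pi^2/(M-1)$ account for the risk.

\begin{theorem}\label{thm:upper}
Let $M\ge2$, and let every $\pi_i\in(0,1]$ be a multiple of $1/M$. There is a design $p$ with these inclusion probabilities and at most $M$ possible samples such that
\[
\sqrt{R^*(\widehat T,p)}\le2\sqrt{D_\pi}+
\min\left\{\frac{A_\pi}{\sqrt{M-1}},\
\frac1{\sqrt M}\left(\Gamma_\pi+\sum_{i=1}^N\frac{r_i}{\sqrt{\pi_i}}\,(M\pi_i)^{-1/4}\right)\right\}.
\]
In particular, $R^*(\widehat T,p)\le11\max\{D_\pi,\Gamma_\pi^2/(M-1)\}$.
\end{theorem}

We next optimize the design as well. Let $\Gamma_n^*$ be the infimum of $\Gamma_\pi$ over feasible $\pi$.

\begin{theorem}\label{thm:design}
Consider a sequence of problems in which $N\to\infty$, the ratio $\max_ir_i/\min_ir_i$ is bounded, and
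\[
\limsup\frac nN<1,\qquad\frac{Mn}{N}\to\infty,\qquad\frac MN\to0.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have
\[
V_{n,M}=(1+o(1))\frac{(\Gamma_n^*)^2}{M},
\]
and this value is attained asymptotically using $\widehat T$. The same asymptotic formula holds for the minimax risk when biased estimators and zero inclusion probabilities are allowed.
\item If also $n/N\to0$, then
\[
(\gamma^2+o(1))\,Q\le V_{n,M}\le(1+o(1))\,Q,\qquad
Q=\frac1{nM}\left(\sum_{i=1}^Nr_i^{2/3}\right)^3.
\]
The upper bound is achieved with probabilities proportional to $r_i^{2/3}$, rounded down to multiples of $1/M$. For equal radii, $\gamma^2$ can be replaced by $2/e$.
\end{enumerate}
\end{theorem}

Our last theorem concerns the number of samples needed to approach $V_n$.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\max_ir_i/\min_ir_i\le\rho$ and that $\pi_i^*\le1/2$ for all $i$. If $2\le M\le N$ and $\alpha=(N-M+1)/N$, then
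\[
V_{n,M}\ge\left(1+\frac{\alpha}{24\rho\log(2/\alpha)}\right)V_n.
\]
\item For arbitrary radii, if $M>N+1$ and $\theta=\sqrt{(N+1)/M}$, then
\[
V_{n,M}\le\left(\frac{1+\theta}{1-\theta}\right)^6V_n.
\]
\end{enumerate}
\end{theorem}

Under the assumptions of (i) with $\rho$ fixed and $N\to\infty$, the convergence $V_{n,M}/V_n\to1$ forces $\liminf M/N\ge1$. The following proposition shows that this threshold cannot be raised in general, and that \eqref{e:lower1} can hold with equality in finite samples.

\begin{proposition}\label{p:half}
Suppose that all radii equal $r$ and $n=N/2$, so that $V_n=Nr^2$. Then
\[
V_{n,M}\ge V_n\max\left\{1,\frac N{M-1}\right\}.
\]
Equality holds if $M-1$ divides $N$ and a Hadamard matrix of order $M$ exists. The ratio of the two sides tends to one whenever $\min(M,N)\to\infty$.
\end{proposition}

\section{Discussion}

Limiting the number of possible samples changes the form of the minimax problem. With unrestricted randomization, the unit-level errors $\sigma_i$ combine through their sum of squares. With few samples, the population can align these errors, and the risk is governed by the square of their sum divided by $M$. A nonlinear estimator cannot undo the alignment. Indeed, on the samples where the large errors occur, the data are also consistent with another population that has a different total.

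The allocation changes accordingly. In the setting of Theorem~\ref{thm:design}(ii), probabilities proportional to $r_i^{2/3}$ are asymptotically within a factor $\gamma^{-2}<1.58$ of optimal. By \eqref{e:lower1}, an unbiased strategy that keeps the probabilities $\pi_i^*\propto r_i$ has worst-case risk at least
\[
(\gamma^2+o(1))\frac{(\sum_ir_i)(\sum_ir_i^{1/2})^2}{nM}.
\]
If $L$ units have radius $1$ and $t^4L$ units have radius $t^{-6}$, this is at least $(\gamma^2t^2/8+o(1))Q$. Since the fixed integer $t$ is arbitrary, the loss from retaining the unrestricted allocation has no universal bound.

Some questions remain. We have not evaluated $\Gamma_n^*$ in closed form in general. For equal radii and $n/N\to0$, Theorem~\ref{thm:design} leaves the constant multiplying $Q$ between $2/e$ and $1$. When $M/N$ tends to a positive constant, we obtain the exact asymptotic risk only in the setting of Proposition~\ref{p:half}. All of our results concern designs that do not depend on observed outcomes, and the budget constrains only the expected sample size.

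\section{Proofs}\label{s:proofs}

We start with the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $u\in\R^k$ and functions $g_i\colon\{0,1\}^k\to[-1,1]$. Let $S_1,\dots,S_k$ be independent draws from $p$, and put
\[
\xi^i=\big(\one(i\in S_1),\dots,\one(i\in S_k)\big),\qquad\tau_i=g_i(\xi^i).
\]
For each $i$, the entries of $\xi^i$ are independent Bernoulli variables with mean $\pi_i$. Given $S_1,\dots,S_k$, draw independent signs $\varepsilon_i$ with means $\tau_i$, and set $Y_i=m_i+r_i\varepsilon_i$. Finally, draw the actual sample $S\sim p$ independently of all these variables. The error
\[
F=\delta_S(Y_S)-T(Y)
\]
takes finitely many values and satisfies $\E[F^2]\le R^*(\delta,p)$.

We test $F$ against the variables
\[
U_i=\left(\frac{I_i}{\pi_i}-1\right)(\varepsilon_i-\tau_i),\qquad
W_j=\frac{\one(S_j=S)}{p(S)}-1.
\]
Given $S$, the $W_j$ are independent and centered. Given $S,S_1,\dots,S_k$, the $U_i$ are independent and centered, while the $W_j$ are constant. All these variables are therefore mutually orthogonal. Their second moments satisfy
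\begin{equation}\label{e:norms}
r_i^2\E[U_i^2]=\sigma_i^2\E[1-\tau_i^2],\qquad
\E[W_j^2]=\sum_{s:\,p(s)>0}\frac{p(s)^2}{p(s)^2}-1\le M-1.
\end{equation}

Unbiasedness gives $\E[F\mid Y,S_1,\dots,S_k]=0$, and hence $\E[F(\varepsilon_i-\tau_i)]=0$. On the event $i\notin S$, the only term of $F$ that involves $\varepsilon_i$ is $-r_i\varepsilon_i$. Thus
\[
\E[F(\varepsilon_i-\tau_i)(1-I_i)]=-r_i(1-\pi_i)\E[1-\tau_i^2].
\]
Since $I_i/\pi_i-1=(1-\pi_i)/\pi_i-(1-I_i)/\pi_i$, it follows that
\begin{equation}\label{e:FU}
r_i\E[FU_i]=\sigma_i^2\E[1-\tau_i^2].
\end{equation}

To compute $\E[FW_j]$, let $g_i^{(j)}$ denote $g_i$ with its $j$th argument set to one. Generate a population $Y^{(j)}$ in the same way as $Y$, using $g_i^{(j)}$ in place of $g_i$ for every $i$. Its construction does not involve $S_j$. On the event $S_j=s$, the $j$th entry of $\xi^i$ equals one for every $i\in s$. Consequently, the conditional law of $Y_s$ given $S_j=s$ is the law of $Y^{(j)}_s$. Therefore
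\begin{equation}\label{e:plant}
\begin{aligned}
\E[F(W_j+1)]
&=\sum_sp(s)\,\E\big[\delta_s(Y_s)-T(Y)\mid S_j=s\big]\\
&=\E\Big[\sum_sp(s)\,\delta_s(Y^{(j)}_s)\Big]-\E[T(Y)].
\end{aligned}
\end{equation}
Applying unbiasedness at $Y^{(j)}$ and using $\E[F]=0$, we obtain $\E[FW_j]=\beta_j$, where
\begin{equation}\label{e:beta}
\beta_j=\E[T(Y^{(j)})]-\E[T(Y)]
=\sum_{i=1}^Nr_i\,\E\big[g_i^{(j)}(\xi^i)-g_i(\xi^i)\big].
\end{equation}
The $i$th expectation in this sum equals $\E[g_i(\xi^i)(\xi^i_j/\pi_i-1)]$. Constructing $X_{\pi_i}(u)$ from $\xi^i$, we find
\begin{equation}\label{e:ubeta}
\sum_{j=1}^ku_j\beta_j=\sum_{i=1}^Nr_i\,\E[\tau_iX_{\pi_i}(u)].
\end{equation}

Now let $H=\sum_ir_iU_i+\sum_ju_jW_j$. Combining $\E[F^2]\ge2\E[FH]-\E[H^2]$ with \eqref{e:norms}, \eqref{e:FU} and \eqref{e:ubeta} gives
\begin{equation}\label{e:master}
R^*(\delta,p)\ge\sum_{i=1}^N\E\big[\sigma_i^2(1-\tau_i^2)+2r_i\tau_iX_{\pi_i}(u)\big]-(M-1)\|u\|_2^2.
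\end{equation}

For \eqref{e:lower1}, take $u=tv$ with $\|v\|_2=1$ and $t\ge0$, and choose $\tau_i=\sign X_{\pi_i}(v)$. The right side of \eqref{e:master} is at least
\[
2t\sum_ir_i\E|X_{\pi_i}(v)|-(M-1)t^2.
\]
Maximizing over $t$ and taking the supremum over $v$ proves the claim.

For \eqref{e:lower2}, take every coordinate of $u$ equal to $\lambda/\sqrt k$. If $\sigma_i>0$, set $Z_i=r_iX_{\pi_i}(u)/\sigma_i$ and let $\tau_i$ be the nearest point of $[-1,1]$ to $Z_i/\sigma_i$. The $i$th summand in \eqref{e:master} becomes
\[
\E\big[\sigma_i^2+Z_i^2-(|Z_i|-\sigma_i)_+^2\big].
\]
The integrand is continuous and grows linearly in $|Z_i|$, and $\E[Z_i^2]=\lambda^2$. By the central limit theorem and uniform integrability, the summand tends as $k\to\infty$ to
\[
\sigma_i^2+\lambda^2-\E\big[(\lambda|G|-\sigma_i)_+^2\big].
\]
If $\sigma_i=0$, both this expression and the summand are zero. This proves \eqref{e:lower2}.

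Finally, if $N'$ units have $\pi_i<1$, the expression in braces in \eqref{e:lower2} is $(N'-M+1)\lambda^2+o(\lambda^2)$ as $\lambda\downarrow0$. It is positive for small $\lambda$ when $N'\ge M$.
\end{proof}

The upper bounds require some elementary properties of $\Gamma_\pi$.

\begin{proposition}\label{p:gamma}
We have $\gamma A_\pi\le\Gamma_\pi\le A_\pi$, and for every integer $k\ge1$,
\begin{equation}\label{e:void}
\Gamma_\pi\ge2\sqrt k\sum_{i=1}^Nr_i(1-\pi_i)^k.
\end{equation}
If $0<q\le q'\le1$ and $\|u\|_2=1$, then
\begin{equation}\label{e:mono}
\E|X_{q'}(u)|\le\E|X_q(u)|\le\E|X_{q'}(u)|+\sqrt{\frac1q-\frac1{q'}}.
\end{equation}
\end{proposition}

\begin{proof}
For a unit vector $u$, the variable $X_q(u)$ is centered with variance $(1-q)/q$. Cauchy--Schwarz gives $\Gamma_\pi\le A_\pi$. Now let all $k$ coordinates of $u$ equal $k^{-1/2}$. The central limit theorem gives $\Gamma_\pi\ge\gamma A_\pi$. Moreover, $X_q(u)=-\sqrt k$ with probability $(1-q)^k$. A centered variable has absolute mean twice the mean of its negative part, so \eqref{e:void} follows.

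For \eqref{e:mono}, obtain Bernoulli variables with mean $q$ from variables with mean $q'$ by retaining each one independently with probability $q/q'$. The conditional mean of $X_q(u)$ given the original variables is $X_{q'}(u)$, and the difference of the two has variance $1/q-1/q'$. Apply Jensen's inequality and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Independently for each $i$, choose a uniformly random set $J_i\subseteq\{1,\dots,M\}$ of size $M\pi_i$. Given these sets, let the design draw $t$ uniformly from $\{1,\dots,M\}$ and select $\{i:t\in J_i\}$. It has the required inclusion probabilities and at most $M$ possible samples. Put
\[
v_i=r_i(\one_{J_i}/\pi_i-\one)\in\R^M,\qquad
\mathcal U=\{u\in\R^M:\|u\|_2=1,\ u\perp\one\}.
\]
Then $v_i\perp\one$ and $\|v_i\|_2^2=M\sigma_i^2$. At $y_i=m_i+r_ix_i$, the risk of $\widehat T$ is $\|\sum_ix_iv_i\|_2^2/M$. Maximizing over $x\in[-1,1]^N$ yields
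\[
\sqrt{MR^*(\widehat T,p)}=\sup_{u\in\mathcal U}\sum_{i=1}^N|\langle u,v_i\rangle|.
\]

We bound the expectation of this quantity over the sets $J_i$. Let $\varepsilon_i$ be independent uniform signs. The contraction inequality states that
\[
\E\sup_{x\in\mathcal X}\sum_i\varepsilon_i|x_i|\le\E\sup_{x\in\mathcal X}\sum_i\varepsilon_ix_i
\]
for bounded $\mathcal X\subset\R^N$ \citep[Theorem 4.12 and its proof]{LT}. Together with symmetrization, it gives
\begin{equation}\label{e:symm}
\begin{aligned}
\E\sup_{u\in\mathcal U}\sum_i|\langle u,v_i\rangle|
&\le\sup_{u\in\mathcal U}\sum_i\E|\langle u,v_i\rangle|+2\,\E\Big\|\sum_i\varepsilon_iv_i\Big\|_2\\
&\le\sup_{u\in\mathcal U}\sum_i\E|\langle u,v_i\rangle|+2\sqrt{MD_\pi}.
\end{aligned}
\end{equation}

For $u\in\mathcal U$ and a uniformly random set $J$ of size $\ell$, direct calculation shows that
\begin{equation}\label{e:srs}
\E\langle u,\one_J\rangle^2=\frac{\ell(M-\ell)}{M(M-1)}\le\frac\ell M.
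\end{equation}
Taking $\ell=M\pi_i$ in the equality gives $\E|\langle u,v_i\rangle|\le\sigma_i\sqrt{M/(M-1)}$. This accounts for the first term in the minimum.

For the second term, form $J_i'$ by including each point independently with probability $\pi_i$. Generate $J_i$ from it by adding or deleting $\ell=\big||J_i'|-M\pi_i\big|$ uniformly chosen points. Given $|J_i'|$, the symmetric difference of the two sets is uniform of size $\ell$, and $\E[\ell]\le\sqrt{M\pi_i}$. By \eqref{e:srs},
\[
\E|\langle u,\one_{J_i}-\one_{J_i'}\rangle|\le(\pi_i/M)^{1/4}.
\]
Since $\langle u,\one_{J_i'}/\pi_i-\one\rangle$ has the law of $X_{\pi_i}(u)$,
\[
\E|\langle u,v_i\rangle|\le r_i\E|X_{\pi_i}(u)|+\frac{r_i}{\sqrt{\pi_i}}(M\pi_i)^{-1/4}.
\]
Inserting the better of these two bounds into \eqref{e:symm} shows that some choice of the $J_i$ satisfies the stated inequality. The last assertion follows from $A_\pi\le\Gamma_\pi/\gamma$ and $(2+1/\gamma)^2<11$.
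\end{proof}

To include biased estimators in Theorem~\ref{thm:design}, we need a variant of \eqref{e:lower1}.

\begin{proposition}\label{p:biased}
Let $p$ have at most $M$ possible samples, with zero inclusion probabilities allowed. Let $q_i\in(0,1]$ satisfy $q_i\ge\pi_i$. For every estimator $\delta$ and every unit vector $u\in\R^k$,
\[
\sqrt{R^*(\delta,p)}\ge\frac{\sum_{i=1}^Nr_i\E|X_{q_i}(u)|}{\sqrt{M-1}+2\sqrt k}.
\]
\end{proposition}

\begin{proof}
Write $R^*=R^*(\delta,p)$ and assume it is finite. The bias $h(y)$ of $\delta$ satisfies $|h(y)|\le\sqrt{R^*}$. Use the construction of $Y$, $F$ and $W_j$ from the proof of Theorem~\ref{thm:lower}. Identity \eqref{e:plant} requires neither unbiasedness nor positive inclusion probabilities. With $\beta_j$ defined by \eqref{e:beta}, it gives
\[
\E[FW_j]=\beta_j+\E[h(Y^{(j)})]-\E[h(Y)].
\]
The $W_j$ are orthogonal with second moments at most $M-1$. Hence
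\[
\sqrt{(M-1)R^*}\ge\E\Big[F\sum_ju_jW_j\Big]\ge\sum_ju_j\beta_j-2\sqrt{kR^*}.
\]

It remains to choose the $g_i$. Given $x\in\{0,1\}^k$, form $x'$ by changing each zero to one independently with probability $(q_i-\pi_i)/(1-\pi_i)$, interpreted as zero if $\pi_i=1$. Set
\[
g_i(x)=\E\Big[\sign\sum_ju_j(x_j'/q_i-1)\Big].
\]
When $x=\xi^i$, the entries of $x'$ are independent Bernoulli variables with mean $q_i$. Setting $x_j=1$ sets $x_j'=1$ and does not affect the other entries. The calculation leading to \eqref{e:ubeta}, applied to $x'$, therefore gives $\sum_ju_j\beta_j=\sum_ir_i\E|X_{q_i}(u)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
After rescaling, assume that $1\le r_i\le\rho$ for a fixed $\rho$. Write $f=n/N$ and $B_\pi=\sum_ir_i/\sqrt{\pi_i}$. For feasible $\pi$, Jensen's inequality gives $B_\pi\ge N/\sqrt f$. Also,
\begin{equation}\label{e:AB}
A_\pi\le B_\pi\le A_\pi+\rho N,
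\end{equation}
and \eqref{e:void} with $k=1$ gives $\Gamma_\pi\ge2N(1-f)$. Since $f$ is bounded away from one, there is a constant $C$ such that, for large $N$ and every feasible $\pi$,
\begin{equation}\label{e:B}
N/\sqrt f\le B_\pi\le C\,\Gamma_\pi.
\end{equation}
Fix $\eta\in(0,1/2)$ with $C\sqrt\eta<1$. All limits below are taken with $\eta$ fixed.

We first prove the upper bound in (i). Choose a feasible $\pi$ with $\Gamma_\pi\le(1+\eta)\Gamma_n^*$, and round $(1-\eta)\pi_i+\eta f$ down to a multiple $\pi_i'$ of $1/M$. Because $Mf\to\infty$, eventually
\[
\pi_i'\ge(1-\eta)\pi_i+\eta f/2,
\]
and $\pi'$ is feasible. Using both inequalities in \eqref{e:mono}, and then \eqref{e:B}, we obtain
\[
\Gamma_{\pi'}\le\Gamma_\pi+\sqrt{2\eta}\,B_\pi\le(1+C\sqrt{2\eta})\Gamma_\pi.
\]
The remaining terms in Theorem~\ref{thm:upper} satisfy
\begin{gather*}
\sum_i\frac{r_i}{\sqrt{\pi_i'}}(M\pi_i')^{-1/4}\le\sqrt2\,(\eta fM/2)^{-1/4}B_\pi=o(\Gamma_\pi),\\
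MD_{\pi'}\le\frac{2\rho^2MN}{\eta f}\le\frac{2\rho^2M}{\eta N}B_\pi^2=o(\Gamma_\pi^2).
\end{gather*}
That theorem thus provides a design with
\begin{equation}\label{e:asyup}
\sqrt{MR^*(\widehat T,p)}\le\big(1+C\sqrt{2\eta}+o(1)\big)(1+\eta)\Gamma_n^*.
\end{equation}

For unbiased estimators, the matching lower bound is \eqref{e:lower1}. Now consider any estimator and any design with at most $M$ possible samples and $\sum_i\pi_i\le n$, allowing zero probabilities. Put
\[
q_i=\min(1,\pi_i+\eta f),\qquad\tilde q_i=q_i/(1+\eta).
\]
Then $\tilde q$ is feasible and $B_q\le B_{\tilde q}\le C\Gamma_{\tilde q}$. By \eqref{e:mono},
\begin{equation}\label{e:q}
\Gamma_q\ge\Gamma_{\tilde q}-\sqrt\eta\,B_q\ge(1-C\sqrt\eta)\Gamma_{\tilde q}.
\end{equation}

We show that $\Gamma_q$ is nearly attained in dimension $o(M)$. Let $k=\lceil\sqrt{M/f}\rceil$, so that $kf\to\infty$ and $k/M\to0$. Given a unit vector $u$, keep its $k$ largest coordinates in absolute value. Replace the others by $k$ equal coordinates with the same Euclidean norm, obtaining a unit vector $u'\in\R^{2k}$. Every removed or inserted coordinate has absolute value at most $k^{-1/2}$.

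A sum of independent centered variables $Z_j$ is within $L^1$-Wasserstein distance $\sum_j\E|Z_j|^3/\sum_j\E[Z_j^2]$ of the centered normal law with the same variance \citep{Goldstein}. The removed part of $X_{q_i}(u)$ and the inserted part of $X_{q_i}(u')$ have equal variances, and their summands are bounded by $1/(q_i\sqrt k)$. Both parts are independent of the retained part. It follows that
\[
\sum_ir_i\big|\E|X_{q_i}(u)|-\E|X_{q_i}(u')|\big|
\le\sum_i\frac{2r_i}{q_i\sqrt k}
\le\frac{2B_q}{\sqrt{k\eta f}}=o(\Gamma_{\tilde q}),
\]
uniformly in $u$ and the design. Proposition~\ref{p:biased} in dimension $2k$, together with \eqref{e:q} and $\Gamma_{\tilde q}\ge\Gamma_n^*$, now gives
\[
\sqrt{MR^*(\delta,p)}\ge\big(1-C\sqrt\eta-o(1)\big)\Gamma_n^*.
\]
Letting $\eta\downarrow0$ here and in \eqref{e:asyup} proves (i).

For (ii), suppose that $f\to0$. By \eqref{e:AB} and \eqref{e:B}, $A_\pi=(1+o(1))B_\pi$ uniformly over feasible $\pi$. H\"older's inequality gives
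\[
\sum_ir_i^{2/3}=\sum_i\big(r_i\pi_i^{-1/2}\big)^{2/3}\pi_i^{1/3}\le B_\pi^{2/3}n^{1/3}.
\]
Thus $B_\pi^2\ge MQ$, and the lower bound follows from \eqref{e:lower1} and $\Gamma_\pi\ge\gamma A_\pi$.

Equality in H\"older's inequality holds for $\pi_i=nr_i^{2/3}/\sum_jr_j^{2/3}$. These probabilities lie between $\rho^{-2/3}f$ and $\rho^{2/3}f$, so they are eventually feasible. Rounding them down to multiples of $1/M$ changes each by a factor $1+o(1)$. The rounded vector has $D_\pi=O(N/f)=o(Q)$, and the first bound in Theorem~\ref{thm:upper} gives risk at most $(1+o(1))Q$.

If all radii equal $r$, then \eqref{e:void} and Jensen's inequality give $\Gamma_n^*\ge2rN\sqrt k(1-f)^k$ for every $k$. With $k=\lceil1/(2f)\rceil$, the square of the right side is $(2/e+o(1))MQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (i), we have $\pi_i^*=cr_i$ for all $i$. Consider a design with feasible $\pi$ and at most $M$ possible samples. Following \citet{AL}, we sum the identity
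\[
\frac{r_i^2}{\pi_i}-\frac{r_i^2}{\pi_i^*}+\frac{\pi_i-\pi_i^*}{c^2}=\frac{(\pi_i-\pi_i^*)^2}{c^2\pi_i}
\]
to obtain
\[
D_\pi-V_n\ge\sum_i\frac{(\pi_i-\pi_i^*)^2}{c^2\pi_i}.
\]
Let $b^2=\min_ir_i/(6c)$, and let $\mathcal B$ be the set of units with $\pi_i>3\pi_i^*/2$. Each unit in $\mathcal B$ contributes at least $\pi_i^*/(6c^2)\ge b^2$ to the sum, so $D_\pi\ge V_n+|\mathcal B|b^2$. Each unit outside $\mathcal B$ has $\pi_i\le3/4$, and hence $\sigma_i^2\ge r_i^2/(6\pi_i^*)\ge b^2$.

Set $z=\sqrt{2\log(2/\alpha)}>1$ and $\lambda=b/z$. For $i\in\mathcal B$, we use
\[
\E[(\lambda|G|-\sigma_i)_+^2]\le\lambda^2\le b^2.
\]
For $i\notin\mathcal B$, writing $\phi$ for the standard normal density,
\[
\E[(\lambda|G|-\sigma_i)_+^2]\le2\lambda^2\int_0^\infty x^2\phi(x+z)\,dx\le\lambda^2e^{-z^2/2}=\frac{\alpha\lambda^2}2.
\]
Therefore \eqref{e:lower2} implies, for every unbiased $\delta$,
\[
R^*(\delta,p)\ge V_n+\frac{N\alpha\lambda^2}2=V_n+\frac{N\alpha b^2}{4\log(2/\alpha)}.
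\]
Since $V_n\le\sum_ir_i/c\le6\rho Nb^2$, this proves (i).

For (ii), we use the sparsification theorem of \citet{BSS}. It states that, given finitely many vectors $v_s\in\R^d$ and an integer $M>d$, there are weights $w_s\ge0$, at most $M$ of them nonzero, such that
\[
\sum_sv_sv_s^\top\preceq\sum_sw_sv_sv_s^\top\preceq\kappa\sum_sv_sv_s^\top,\qquad
\kappa=\left(\frac{1+\sqrt{d/M}}{1-\sqrt{d/M}}\right)^2.
\]
Take $d=N+1$. Define $q_i$ by $(1-q_i)/q_i=\kappa(1-\pi_i^*)/\pi_i^*$, and let $P$ sample the units independently with probabilities $q_i$. Apply the theorem to $v_s=\sqrt{P(s)}\,(1,\one_s)$. After normalizing the weights $w_sP(s)$, we obtain a design $p$ with at most $M$ possible samples and a number $Z\in[1,\kappa]$ such that
\[
\E_P[\ell^2]\le Z\,\E_p[\ell^2]\le\kappa\,\E_P[\ell^2]
\]
for every affine function $\ell$ of the inclusion indicators.

The choices $\ell=I_i$ and $\ell=1-I_i$ give $q_i\le Z\pi_i\le\kappa q_i$ and $Z(1-\pi_i)\ge1-q_i$. Thus $\pi_i>0$ and $(1-\pi_i)/\pi_i\ge(1-\pi_i^*)/\pi_i^*$. It follows that $\pi_i\le\pi_i^*$, so $\pi$ is feasible. With $z_i=y_i-m_i$, the variance of $\widehat T$ under $p$ is at most
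\[
\E_p\bigg[\Big(\sum_i\frac{z_i(I_i-q_i)}{\pi_i}\Big)^2\bigg]
\le\frac\kappa Z\sum_i\frac{r_i^2q_i(1-q_i)}{\pi_i^2}
\le\kappa Z\sum_ir_i^2\frac{1-q_i}{q_i}
\le\kappa^3V_n.\qedhere
\]
\end{proof}

We finish with the half-sample case.

\begin{proof}[Proof of Proposition~\ref{p:half}]
Taking $k=1$ in \eqref{e:void} gives $\Gamma_\pi\ge rN$ for every feasible $\pi$. The lower bound follows from \eqref{e:lower1} and $V_{n,M}\ge V_n$.

Suppose that $M-1$ divides $N$ and that a Hadamard matrix of order $M$ exists. Normalize its first column to consist of ones. Split the population into $M-1$ equal groups, one for each remaining column. Draw a row uniformly and sample the groups whose entries are $+1$. The group indicators are pairwise independent with mean $1/2$. The worst-case risk of $\widehat T$ is therefore
\[
(M-1)\left(\frac{rN}{M-1}\right)^2=\frac{r^2N^2}{M-1}.
\]

For the asymptotic statement, it suffices to treat $M\le N$, since $V_{n,M}$ is nonincreasing in $M$. A Hadamard matrix of order $L$ exists whenever $L-1$ is a prime congruent to $3$ modulo $4$ \citep{Paley}. By the prime number theorem in arithmetic progressions, we can choose such an $L$ with
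\[
L(1-M^{-1/2})\ge N,\qquad L/N\to1.
\]
Take any $M$ rows of this matrix. Their orthogonality implies that the squares of the column sums total $ML$. Hence at most $L/\sqrt M$ columns have sums exceeding $M^{3/4}$ in absolute value. Keep $N$ of the other columns, and change signs so that each has nonpositive sum. The resulting $M\times N$ matrix $H$ has operator norm at most $\sqrt L$.

Draw a row $t$ uniformly and sample the units with $H_{ti}=1$. Then $(1-M^{-1/4})/2\le\pi_i\le1/2$, so $\pi$ is feasible. Up to a constant not depending on $t$, the estimator $\widehat T$ equals $(Hx)_t$, where $x_i=(y_i-m_i)/(2\pi_i)$. Its variance is at most
\[
\frac{\|Hx\|_2^2}M\le\frac{LNr^2}{M(1-M^{-1/4})^2}=(1+o(1))\frac{r^2N^2}M,
\]
which matches the lower bound.
\end{proof}

\end{document}
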